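\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\rmax}{\rset_{\max}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\newcommand{\la}{\underline{a}}
\newcommand{\ua}{\overline{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ub}{\overline{b}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\Smin}{\Sigma_{\min}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact Interval Solutions of the Max-Plus Bellman Equation\\
When the Upper Matrix Has No Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
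The interval hull of the minimal solutions of an idempotent interval
Bellman equation is known to be computable in polynomially many operations
if the upper matrix has a closure. We determine the cost of dropping this
assumption over the max-plus algebra. Let $n$ be the order of the equation,
and let $\tau$ be the least number of rows of the upper matrix that must be
lowered, within the given intervals, for the closure to exist. The set of
minimal solutions has at most $\tau!\,(\tau+1)^{n-\tau}$ maximal elements.
This bound is attained for all $0\leqslant\tau\leqslant n$, and the hull
can be found in $O(n^3\,\tau!\,(\tau+1)^{n-\tau})$ operations. The problem
is $NP$-hard already for $\tau=1$. Under the Exponential Time Hypothesis,
for integer data in binary, it requires time $(\tau+1)^{\Omega(n)}$ for
each fixed $\tau\geqslant1$, with a constant independent of $\tau$, and
time $2^{\Omega(n\log n)}$ if $\tau$ is unrestricted. In the traditional
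interval linear algebra, $2^n$ times a polynomial suffices.

\medskip\noindent
\textbf{MSC codes:} 65G40, 15A80, 16Y60, 68Q17
\end{abstract}

\section*{Introduction}

Optimal paths, earliest schedules and value functions of finite dynamic
programs are minimal solutions of the discrete stationary Bellman equation
$x=Ax\oplus b$ over an idempotent semiring \cite{Carre,BCOQ}. When the
coefficients are known only to lie in intervals, one wants the least
interval vector that contains all the possible minimal solutions. This
vector is called the exact outer estimate, or the \emph{hull}.

G.~L.~Litvinov and A.~N.~Sobolevski\u\i{} \cite{LS,LSDAN} showed that the
hull is obtained by solving two point equations, one with the lower and one
with the upper bounds of the data. It therefore costs a polynomial number
of operations, although the corresponding problem over the real field is
$NP$-hard \cite{KLRK}. Other interval systems over idempotent semirings
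were studied later, e.g., in \cite{CCG,HCLL}.

The theorem of \cite{LS} has one standing assumption: the closure
$A^*=E\oplus A\oplus A^2\oplus\dotsb$ must exist for the upper matrix. Over
the max-plus algebra this means that no closed path has positive weight,
which is a restriction on the size of the intervals. Think of a project
with minimal and maximal time lags between its jobs. The true lags may be
known to be consistent even though their upper estimates, taken together,
are not. One should then take the hull over those point equations that have
a solution. Adjoining $+\infty$ to the semiring does not answer this
question, since the inconsistent equations make the affected bounds
infinite.

In this paper we find out how far the theorem extends in this direction.
We measure the failure of its assumption by the \emph{defect} $\tau$, the
least number of rows of the upper matrix that must be lowered, within their
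intervals, to make the closure exist. The case treated in \cite{LS} is
$\tau=0$, and there the set of minimal solutions has a greatest element.
We prove that for max-plus equations of order $n$ and defect $\tau$ the
largest possible number of maximal elements of this set is exactly
$$
   f(n,\tau)=\tau!\,(\tau+1)^{n-\tau},
$$
and that the hull can be computed in $O(n^3f(n,\tau))$ operations
(theorems~\ref{t:upper} and~\ref{t:sharp}). Note that $f(n,0)=1$,
$f(n,1)=2^{n-1}$ and $f(n,n)=n!$.

Our main result is a matching lower bound for arbitrary algorithms. A
single offending entry makes the problem $NP$-hard, even if all finite
bounds are $-1$, $0$ or $1$ (theorem~\ref{t:one}). Under the Exponential
Time Hypothesis (ETH), for integer data in binary, the running time
$(\tau+1)^{O(n)}$ is optimal up to an absolute constant factor in the
exponent. This holds for every fixed $\tau\geqslant1$, and also when $\tau$
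grows regularly with $n$ (theorem~\ref{t:eth}). In particular, the
unrestricted problem has complexity $2^{\Theta(n\log n)}$, up to polynomial
factors in the length of the input. The traditional hull problem is
solvable in time $2^n$ times a polynomial by the theorem of W.~Oettli and
W.~Prager \cite{OP}. So, under ETH, removing the closure assumption
reverses the comparison made in \cite{LS}, and the idempotent problem
becomes the harder of the two.

That the unrestricted problem is $NP$-hard is an easy observation
(example~\ref{e:ham}). M.~Hlad\'\i k \cite{Hladik} studied a similar
question in interval linear programming and showed that the worst optimal
value over the feasible realizations is intractable. We know of no earlier
superexponential lower bound for our problem, and of no bounds in terms of
the defect. Our reductions borrow from two sources. The one for $\tau=1$
encodes the problem of paths avoiding forbidden pairs, whose hardness is
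due to H.~N.~Gabow, S.~N.~Maheshwari and L.~J.~Osterweil \cite{GMO} (see
also \cite{KP}). The one for general $\tau$ uses two ideas from
A.~Soca\l a's lower bound for channel assignment \cite{Socala}. He packs
many binary choices into the weight of one perfect matching, and he tests
an equality with two copies of a permutation that carry opposite weights
and are tied together by one-sided constraints. What we add is a way to
treat any number of permutations of $p$ elements within an equation of
defect at most $2p-1$. A lower bound of the same shape, for constraint
satisfaction with domains of a given size, was proved by P.~Traxler
\cite{Traxler}.

The text is divided into five sections.

The first section contains definitions, examples and the known results that
we use.

In the second section we describe the set of minimal solutions, give the
algorithm for its hull, and count its maximal elements. Nothing there
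depends on a complexity hypothesis.

The lower bounds for algorithms occupy the third section (defect one) and
the fourth section (arbitrary defect).

In the fifth section we note that the same problem over the positive
semiring of nonnegative real numbers stays polynomial.

\section{Interval Bellman equations over the max-plus algebra}

\subsection{Basic definitions}

The max-plus algebra $\rmax$ is the set $\rset\cup\{-\infty\}$ with
$\oplus=\max$ and $\odot=+$. We write scalar formulas with $\max$ and $+$,
and we compare vectors and matrices entrywise. Logarithms are to base $2$.

The graph of a square matrix $A=(a_{ij})$ has an arc $(i,j)$ of weight
$a_{ij}$ whenever $a_{ij}>-\infty$. The weight $A(P)$ of a path $P$ is the
sum of the weights of its arcs. A path is \emph{elementary} if no node is
repeated, apart from the ends of a closed path. Following B.~A.~Carr\'e
\cite{Carre}, we call $A$ \emph{semi-definite} if no closed path has
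positive weight. It suffices to check the elementary closed paths.

The closure $A^*=(a^*_{ij})$ exists in $\rmax$ iff $A$ is semi-definite. In
this case $a^*_{ii}=0$, the entry $a^*_{ij}$ for $i\neq j$ is the largest
weight of an elementary path from $i$ to $j$, and $A^*b$ is the least
solution of $x=Ax\oplus b$. Testing semi-definiteness and computing $A^*$
take $O(n^3)$ operations for a matrix of order $n$ (see, e.g.,
\cite{Carre,BCOQ}). Here an operation is an addition, a subtraction or a
comparison.

Suppose that there are real numbers $\varphi_i$ such that
\begin{equation}
   a_{ij}\leqslant\varphi_i-\varphi_j\quad\text{for all }i,j.
\label{eq:pot}
\end{equation}
Then every path from $i$ to $j$ has weight at most $\varphi_i-\varphi_j$.
In particular, $A$ is semi-definite.

Let $\A=[\lA,\uA]$ be an interval matrix of order $n$ over $\rmax$, and let
$\bb=[\lb,\ub]$ be an interval column. The \emph{united minimal solution
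set} of the equation $x=\A x\oplus\bb$ is
$$
   \Smin=\{\,A^*b\mid A\in\A\text{ is semi-definite},\ b\in\bb\,\}.
$$
We always assume that $\lA$ is semi-definite, since otherwise this set is
empty. The \emph{hull} $\hh$ is the least interval column containing
$\Smin$. Its lower bound is $\lA^*\lb$ by monotonicity, so only the upper
bound is in question. A right-hand side with several columns can be treated
one column at a time.

Our upper bounds allow arbitrary intervals (the weak interval extension of
\cite{LS}). In our examples and lower bounds every interval is either
$[-\infty,-\infty]$ or has two finite bounds (the strong extension).
Whenever we define an equation, the entries that are not mentioned are
$[-\infty,-\infty]$.

\begin{remark}
The set $\Smin$ contains the least solution of \emph{every} solvable point
equation with $A\in\A$ and $b\in\bb$. Indeed, a solution is finite at each
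node from which a finite $b_j$ can be reached, so by \eqref{eq:pot} no
closed path through such a node is positive. Replacing the rows of the
other nodes by the rows of $\lA$ makes $A$ semi-definite and does not
change $\bigoplus_k A^kb$.
\end{remark}

For $Z\subset\{1,\dots,n\}$, let $A_Z$ be the matrix whose rows with
indices in $Z$ come from $\lA$ and whose other rows come from $\uA$. The
\emph{defect} of $\A$ is
$$
   \tau=\min\{\,|Z|\mid A_Z\text{ is semi-definite}\,\}.
$$
Equivalently, $\tau$ is the least number of rows in which a semi-definite
matrix $A\in\A$ differs from $\uA$. Clearly $0\leqslant\tau\leqslant n$.

\subsection{Examples}

\begin{example}
Let $n=2$, $\mathbf a_{12}=\mathbf a_{21}=[-1,1]$ and $\bb_1=\bb_2=[0,0]$.
A point matrix is semi-definite iff $a_{12}+a_{21}\leqslant0$, so $\tau=1$.
The minimal solution is $(\max(0,a_{12}),\max(0,a_{21}))$. Hence $\Smin$
consists of the two segments that join $(0,0)$ to $(1,0)$ and to $(0,1)$.
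The upper bound $(1,1)$ of the hull does not belong to $\Smin$.
\end{example}

\begin{example}
\label{e:ham}
Give every arc of a directed graph with $n$ nodes the interval $[-n,1]$,
and put $\bb_t=[0,0]$ for one node $t$. The matrix with weight $1$ on an
elementary path from $s\neq t$ to $t$ and weight $-n$ on the other arcs is
semi-definite. So the upper bound of $\hh_s$ is the length of the longest
elementary path from $s$ to $t$, and finding it is $NP$-hard. This
reduction does not control the defect. Nor can it give a superexponential
lower bound, because longest paths can be found in time $2^nn^{O(1)}$ by
dynamic programming over subsets.
\end{example}

\subsection{Known results}
\label{s:known}

The first statement is the max-plus case of Theorem~4 of \cite{LS} and its
corollary.\footnote{We follow the numbering of the arXiv version of
\cite{LS}.}

\begin{thm}[Litvinov, Sobolevski\u\i]
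\label{t:LS}
If $\uA$ is semi-definite, then $\hh=[\lA^*\lb,\uA^*\ub]$. Both bounds
belong to $\Smin$ and can be computed in polynomially many operations.
\end{thm}

The second statement, from \cite{OP}, is needed only for comparison.

\begin{thm}[Oettli, Prager]
\label{t:OP}
A real vector $x$ satisfies $Ax=b$, in the usual arithmetic, for some
$A\in[A_c-\Delta,A_c+\Delta]$ and $b\in[b_c-\delta,b_c+\delta]$ iff
$|A_cx-b_c|\leqslant\Delta|x|+\delta$.
\end{thm}

These inequalities are linear in each orthant. The traditional united
solution set is therefore a union of $2^n$ convex polyhedra, and its hull
can be found by solving $2n\cdot2^n$ linear programs. This remains true if
the interval matrix contains singular matrices (see, e.g., \cite{HHC} for
the orthant decomposition).

By the \emph{size} of a 3-CNF formula we mean the number of its variables
plus the number of its clauses. ETH \cite{IP} asserts that, for some
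$\delta>0$, satisfiability of 3-CNF formulas with $\mu$ variables cannot be
decided in time $O(2^{\delta\mu})$. We use it through the following
consequence of the sparsification lemma \cite{IPZ}.

\begin{thm}[Impagliazzo, Paturi, Zane]
\label{t:IPZ}
Under ETH there is $\gamma>0$ such that satisfiability of 3-CNF formulas of
size $N$ cannot be decided in time $2^{\gamma N}N^{O(1)}$.
\end{thm}

We also use the textbook reduction to the subset sum problem
(\cite{CLRS}, section~34.5.5). From a 3-CNF formula of size $N$ it
constructs, in polynomial time, a list of at most $2N$ integers and a
target integer, each with at most $N$ decimal digits. The formula is
satisfiable iff some sublist adds up to the target.

\section{The united minimal solution set}

\subsection{Preliminaries}

In this section we regard $b$ as a part of the matrix. We adjoin a node $0$
without outgoing arcs and put $a_{i0}=b_i$ and $x_0=0$. The extended
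matrices are denoted by the same letters. Semi-definiteness is not
affected, and the minimal solution becomes $x_i=a^*_{i0}$.

Suppose that some nodes cannot reach $0$ in the graph of $\uA$. Their
components are $-\infty$ throughout $\Smin$. They lie on no path to $0$,
and no closed path contains both such a node and a node that can reach $0$.
We may therefore fix their rows at the lower bounds and delete them. This
does not change the remaining components of the elements of $\Smin$, and it
does not increase the defect. So we assume in this section that every node
can reach $0$.

Let $A\in\A$ be semi-definite. Replace all entries with
$a_{ij}=-\infty<\ua_{ij}$ by a negative number of sufficiently large
absolute value. The matrix stays semi-definite and stays in $\A$, while the
minimal solution does not decrease and becomes finite. Thus \emph{every
element of $\Smin$ is dominated by a finite one}.

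Given a finite vector $x$, call an arc $(i,j)$ \emph{open} if
$x_i\leqslant\ua_{ij}+x_j$. A path is open if all its arcs are.

\begin{lm}
\label{l:member}
A finite vector $x$ with $x_0=0$ belongs to $\Smin$ iff
\begin{itemize}
\item[\rm(i)] $x_i\geqslant\la_{ij}+x_j$ for all $i,j$, and
\item[\rm(ii)] there is an open path from every node to $0$.
\end{itemize}
\end{lm}

\begin{proof}
Let $x_i=a^*_{i0}$ for a semi-definite $A\in\A$. Then
$x_i\geqslant a_{ij}+x_j$ for all $i,j$, with equality along each path of
largest weight to $0$. This gives (i) and (ii).

Conversely, put $a_{ij}=\min(\ua_{ij},x_i-x_j)$. By (i), $A\in\A$. By
\eqref{eq:pot}, $A$ is semi-definite and $a^*_{i0}\leqslant x_i$. An open
path from $i$ to $0$ has weight exactly $x_i$, so $a^*_{i0}=x_i$.
\end{proof}

If (ii) holds, list the nodes in the order of their distance from $0$ along
open paths. In the resulting list $0=v_0,v_1,\dots,v_n$, each node other
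than $0$ has an open arc to an earlier node. We call such a list an
\emph{open ordering} for $x$.

Put $L=(l_{ij})=\lA^*$ and $U=(u_{ij})=\uA\oplus L$. Note that
$l_{gi}+l_{ij}\leqslant l_{gj}$ for all $g,i,j$.

\begin{lm}
\label{l:tight}
Let a finite vector $x$ satisfy {\rm(i)}. Then $x_i\geqslant l_{ij}+x_j$
for all $i,j$. If $x_i\leqslant u_{ij}+x_j$, then there is an open path
from $i$ to $j$.
\end{lm}

\begin{proof}
For the first claim, add the inequalities (i) along a path of weight
$l_{ij}$ in the graph of $\lA$. The second claim is clear if
$u_{ij}=\ua_{ij}$. Otherwise $x_i=l_{ij}+x_j$. Then all the inequalities
just added are equalities, so the path is open.
\end{proof}

\subsection{Solutions associated with ordered partitions}

Fix a set $Z$ of $\tau$ nodes such that $A_Z$ is semi-definite. (In this
subsection $Z$ need not be a smallest such set.) Put
$C=(c_{ij})=A_Z\oplus L$. Since $\lA\leqslant A_Z$, we have
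$C\leqslant A_Z^*$, so $C$ is semi-definite. Moreover,
$L\leqslant C\leqslant U$, and $c_{ij}=u_{ij}$ for $i\notin Z$.

An ordered partition $\sigma=(W_0,\dots,W_\tau)$ of $\{1,\dots,n\}$ is
\emph{admissible} if each of the blocks $W_1,\dots,W_\tau$ contains exactly
one node of $Z$. The block $W_0$ may be empty. There are $f(n,\tau)$
admissible partitions. Write $V_k=\{0\}\cup W_0\cup\dots\cup W_{k-1}$, so
that $V_0=\{0\}$.

We construct a vector $x=x^\sigma$ block by block, starting from $x_0=0$.
Suppose that $x$ is defined and finite on $V_k$. For $v\in W_k$ put
$$
   \alpha_v=\min_{i\in V_k}(x_i-l_{iv}),\qquad
   \beta_v=\max_{j\in V_k}(u_{vj}+x_j),
$$
where $\alpha_v=+\infty$ and $\beta_v=-\infty$ are possible. Consider the
iterative process
\begin{equation}
   y^0_v=-\infty,\qquad
   y^{r+1}_v=\min\Bigl(\alpha_v,\
      \max\bigl(\beta_v,\ \max_{w\in W_k}(c_{vw}+y^r_w)\bigr)\Bigr),
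   \qquad v\in W_k.
\label{eq:iter}
\end{equation}
Its right-hand side is monotone, so $y^0\leqslant y^1\leqslant\dotsb$. We
put $x_v=y_v^{|W_k|}$ for $v\in W_k$. If one of these values is $-\infty$,
we stop and \emph{reject} $\sigma$.

\begin{lm}
\label{l:stab}
The process \eqref{eq:iter} satisfies $y^r=y^{|W_k|}$ for all
$r\geqslant|W_k|$.
\end{lm}

\begin{proof}
Let $(v_1,\dots,v_d)$ be a path of $C$ inside $W_k$, and let $\omega_a$ be
the weight of its part from $v_1$ to $v_a$. Define the value of the path to
be
$$
   \min(\omega_1+\alpha_{v_1},\ \dots,\ \omega_d+\alpha_{v_d},\
        \omega_d+\beta_{v_d}).
$$
Since $\min$ distributes over $\max$, induction shows that $y^r_v$ is the
largest value of a path that starts at $v$ and has at most $r$ nodes,
counted with repetitions. A closed part of a path has weight at most $0$.
Cutting it out removes some terms of the minimum and does not decrease the
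others. So paths with at most $|W_k|$ nodes suffice.
\end{proof}

\begin{prop}
\label{p:sound}
If $\sigma$ is not rejected, then $x^\sigma\in\Smin$.
\end{prop}

\begin{proof}
We check the conditions of lemma~\ref{l:member}. By lemma~\ref{l:stab}, the
restriction of $x$ to $W_k$ is a fixed point of \eqref{eq:iter}.

For (i), we show by induction on $k$ that
\begin{equation}
   x_i\geqslant l_{ij}+x_j
\label{eq:low}
\end{equation}
for all $i,j\in V_k$. This is trivial for $k=0$. Suppose that it holds on
$V_k$. For $i\in V_k$ and $j\in W_k$ it follows from
$x_j\leqslant\alpha_j$. It remains to consider $i\in W_k$ and
$j\in V_{k+1}$ with $l_{ij}>-\infty$. For every $g\in V_k$ the cases
already settled give
$$
   x_g\geqslant l_{gj}+x_j\geqslant l_{gi}+l_{ij}+x_j,
$$
so $\alpha_i\geqslant l_{ij}+x_j$. If $j\in V_k$, then
$\beta_i\geqslant l_{ij}+x_j$, and if $j\in W_k$, then
$c_{ij}+x_j\geqslant l_{ij}+x_j$. Thus both arguments of the minimum in the
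fixed point equation for $x_i$ are at least $l_{ij}+x_j$. This proves
\eqref{eq:low}, and (i) follows.

For (ii), fix $k$. Let $\Gamma$ be the graph on $W_k$ with an arc $(v,w)$
whenever $x_v\leqslant c_{vw}+x_w$. Call $v$ an \emph{exit} if
$x_v\leqslant\beta_v$. We claim that every node of $\Gamma$ can reach an
exit.

Otherwise $\Gamma$ has a strongly connected component $D$ that contains no
exit and that no arc leaves. Each arc inside $D$ lies on a closed path of
$\Gamma$. Along this path the numbers $c_{vw}+x_w-x_v$ are nonnegative, and
their sum is at most $0$ because $C$ is semi-definite. So they all vanish.
Hence $c_{vw}+x_w\leqslant x_v$ for all $v,w\in D$, whether or not $(v,w)$
is an arc of $\Gamma$. By the choice of $D$ there is also $\varepsilon>0$
such that
$$
   \beta_v\leqslant x_v-\varepsilon,\qquad
   c_{vw}+x_w\leqslant x_v-\varepsilon
   \qquad(v\in D,\ w\in W_k\setminus D).
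$$
Since $y^r\leqslant x$ on $W_k$, induction on $r$ in \eqref{eq:iter} gives
$y^r_v\leqslant x_v-\varepsilon$ for all $v\in D$ and all $r$. This
contradicts the definition of $x_v$ and proves the claim.

So each node of $W_k$ is joined to $V_k$ by a chain of pairs $(i,j)$ with
$x_i\leqslant u_{ij}+x_j$. By lemma~\ref{l:tight} it is joined to $V_k$ by
an open path. Now (ii) follows by induction on $k$.
\end{proof}

\begin{prop}
\label{p:dominate}
For every $z\in\Smin$ there is an admissible partition $\sigma$ that is not
rejected and satisfies $z\leqslant x^\sigma$.
\end{prop}

\begin{proof}
We may assume that $z$ is finite. Take an open ordering for $z$, and cut
the list $v_1,\dots,v_n$ immediately before each node of $Z$. This gives an
admissible partition $\sigma$ in which only the first node of a block can
belong to $Z$.

Suppose that $x=x^\sigma$ has been constructed on $V_k$ and that
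$z\leqslant x$ there. For $v\in W_k$ and $i\in V_k$, lemma~\ref{l:tight}
gives $z_v\leqslant z_i-l_{iv}\leqslant x_i-l_{iv}$. So
$z_v\leqslant\alpha_v$.

We show by induction on $r$ that the $r$th node $v$ of $W_k$ satisfies
$z_v\leqslant y^r_v$. There is an earlier node $j$ with
$z_v\leqslant\ua_{vj}+z_j$. If $j\in V_k$, then $z_v\leqslant\beta_v$. If
$j\in W_k$, then $v\notin Z$, so $\ua_{vj}\leqslant c_{vj}$ and
$z_v\leqslant c_{vj}+y^{r-1}_j$. In both cases $z_v\leqslant y^r_v$.

Hence $z\leqslant x$ on $W_k$. In particular, $\sigma$ is not rejected at
this block.
\end{proof}

\subsection{The hull and the number of maximal elements}

\begin{thm}
\label{t:upper}
Let an interval Bellman equation over $\rmax$ have order $n$, a
semi-definite lower matrix, and defect $\tau$. Then $\Smin$ has at most
$f(n,\tau)=\tau!\,(\tau+1)^{n-\tau}$ maximal elements, and each of its
elements is dominated by a maximal one. The hull can be computed in
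$O(n^3f(n,\tau))$ operations.
\end{thm}

\begin{proof}
The function $f$ is nondecreasing in $n$. It is also nondecreasing in
$\tau$, since for $\tau<n$
$$
   \frac{f(n,\tau+1)}{f(n,\tau)}
   =\Bigl(\frac{\tau+2}{\tau+1}\Bigr)^{n-\tau-1}\geqslant1.
$$
So the deletion of nodes that cannot reach $0$ does no harm.

By propositions~\ref{p:sound} and~\ref{p:dominate}, the vectors $x^\sigma$
belong to $\Smin$, and each element of $\Smin$ is dominated by one of them.
This proves the claims about maximal elements, and shows that the upper
bound of the hull is $\bigoplus_\sigma x^\sigma$. Each $x^\sigma$ costs
$O(n^3)$ operations.

To find $Z$, test the subsets of nodes in the order of their size. This
takes one test if $\tau=0$, and at most
$2^n=2f(n,1)\leqslant2f(n,\tau)$ tests otherwise.
\end{proof}

\begin{remark}
\label{r:bits}
If $\tau=0$, there is one partition, all $\alpha_v$ equal $+\infty$, and we
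recover theorem~\ref{t:LS}. In general, each finite number that occurs in
the construction of $x^\sigma$ is a signed sum of $O(n^2)$ input numbers.
For integer data, $x^\sigma$ is therefore computed in polynomial time.
\end{remark}

The next theorem shows that the count is exact.

\begin{thm}
\label{t:sharp}
For all $n\geqslant1$ and $0\leqslant\tau\leqslant n$ there is an equation
of order $n$ and defect $\tau$ for which $\Smin$ has exactly $f(n,\tau)$
maximal elements. This set is not a union of fewer than $f(n,\tau)$ sets
each of which is convex or closed under $\oplus$.
\end{thm}

\begin{proof}
Let $Z=\{1,\dots,\tau\}$. For $1\leqslant i,j\leqslant n$ put
$\mathbf a_{ij}=[-n,1]$ if $i\in Z$, or $j\in Z$, or $i>j$. Put
$\bb_i=[-n,1]$ for all $i$.

Each node of $Z$ carries a positive loop in $\uA$, so the defect is at
least $\tau$. Every elementary closed path meets $Z$, so its weight in
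$A_Z$ is at most $-n+(n-1)<0$. Hence the defect equals $\tau$.

Every $x\in\Smin$ is finite, and in an open ordering for $x$ we have
$x_{v_a}\leqslant a$ by induction on $a$. Therefore
\begin{equation}
   x_1+\dots+x_n\leqslant n(n+1)/2,
\label{eq:sum}
\end{equation}
and equality is possible only if $x$ is a permutation of $(1,\dots,n)$.

Given an admissible partition, list its blocks one after another. In each
block put the node of $Z$ first, if there is one, and then the other nodes
in increasing order. Let $v_1,\dots,v_n$ be the resulting list, let
$v_0=0$, and put $x_{v_a}=a$. Each pair $(v_a,v_{a-1})$ is an open arc, and
condition (i) holds because $x_i-x_j\geqslant-n$. So $x\in\Smin$, and $x$
is maximal by \eqref{eq:sum}. Different partitions give different vectors.
By theorem~\ref{t:upper} there are no other maximal elements.

Let $x\neq x'$ be two of these vectors. Then $x\oplus x'$ violates
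\eqref{eq:sum}. The midpoint of $x$ and $x'$ gives equality in
\eqref{eq:sum}, but it is not a permutation of $(1,\dots,n)$ because its
Euclidean norm is smaller. Thus no convex or $\oplus$-closed subset of
$\Smin$ contains both $x$ and $x'$.
\end{proof}

In particular, $n!$ convex pieces may be needed here, while $2^n$ pieces
always suffice in theorem~\ref{t:OP}.

\section{Equations of defect one}

From now on we do not use the node $0$, and all finite bounds are integers
written in binary. The \emph{nondegeneracy problem} is the following: given
an equation with a semi-definite lower matrix and a node $s$, decide
whether $\hh_s$ contains more than one point. We say that an equation with
a distinguished node $s$ \emph{tests} a statement if its lower matrix is
semi-definite and
$$
   \hh_s=[0,1]\ \text{ if the statement is true},\qquad
   \hh_s=[0,0]\ \text{ if it is false}.
$$

Both of our constructions use arcs of fixed weight, called \emph{chords},
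that point backwards. If $(w,v)$ is a chord of weight $-d$, then in a
semi-definite matrix every path from $v$ to $w$ has weight at most $d$.

\begin{prop}
\label{p:one}
For a 3-CNF formula of size $N$ one can construct in polynomial time an
equation of order at most $3N+4$ that tests its satisfiability. All finite
bounds lie in $\{-1,0,1\}$, and $\uA$ becomes semi-definite when one entry
is lowered within its interval.
\end{prop}

\begin{proof}
Arrange the nodes in consecutive layers as follows:
\begin{itemize}
\item the layer $\{s\}$;
\item for each variable, a layer of two nodes labelled by its two literals;
\item the layers $\{e\}$ and $\{e'\}$;
\item for each clause, a layer with one node for each of its literals;
\item the layer $\{t\}$.
\end{itemize}
Join each node to every node of the next layer. The \emph{bridge} $(e,e')$
has the interval $[0,1]$, and all other such arcs have $[-1,0]$. From each
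clause node labelled $\lambda$ draw a chord with the interval $[0,0]$ to
the variable node labelled $\neg\lambda$. Put $\bb_s=\bb_t=[0,0]$.

Once the bridge is lowered to $0$, no weight is positive, so the matrix is
semi-definite. For any semi-definite $A\in\A$ we have
$x_s=\max(0,a^*_{st})$. This equals $0$ for $A=\lA$.

An elementary path $P$ from $s$ to $t$ uses no chord, since it would then
cross the bridge twice. So it selects one node in each layer, and
$A(P)\leqslant1$. Its variable nodes define a truth assignment, in which
their labels are true.

Suppose that the formula is unsatisfiable. Then $P$ contains a clause node
with a false literal $\lambda$, and it contains the variable node
$\neg\lambda$. Because of the chord between them, the part of $P$ joining
these nodes has weight at most $0$. This part includes the bridge. Hence
$A(P)\leqslant0$, and $\hh_s=[0,0]$.

Suppose that the formula is satisfiable. Choose $P$ so that all its labels
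are true in a satisfying assignment. Let $A$ take the upper bounds on $P$
and the lower bounds elsewhere. Then $A(P)=1$. An elementary closed path of
positive weight would have to use the bridge, so it would consist of one
chord and a forward path between the ends of this chord. These ends have
opposite labels, so one of them is not on $P$. The forward arc at this end
has weight $-1$ and cancels the bridge. Hence $A$ is semi-definite, and
$\hh_s=[0,1]$.
\end{proof}

\begin{thm}
\label{t:one}
The nondegeneracy problem over $\rmax$ is $NP$-complete. It remains so for
equations of defect at most one with all finite bounds in $\{-1,0,1\}$.
\end{thm}

\begin{proof}
Hardness follows from proposition~\ref{p:one}. A certificate consists of a
set $Z$ with semi-definite $A_Z$ and a partition $\sigma$ with
$x^\sigma_s>(\lA^*\lb)_s$. By propositions~\ref{p:sound}
and~\ref{p:dominate}, it exists iff the answer is positive. By
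remark~\ref{r:bits}, it can be checked in polynomial time.
\end{proof}

\section{The lower bound for an arbitrary defect}

\subsection{Packing subset sums into permutations}

For an integer matrix $G=(g_{ij})$ of order $p$ and a permutation $\pi$ of
$\{1,\dots,p\}$, write $G(\pi)=\sum_ig_{i,\pi(i)}$. The next lemma is a
variant of Lemma~3 of \cite{Socala}. We give a short proof by a different
construction.

\begin{lm}
\label{l:pack}
Let $p=4^\ell$ with $\ell\geqslant1$. From a list of $p\ell/2$ integers one
can construct in polynomial time a matrix $G$ of order $p$ such that the
numbers $G(\pi)$ are exactly the sums of the sublists.
\end{lm}

\begin{proof}
Let $F$ be the field with $q=2^\ell$ elements. Index the columns of $G$ by
the $p$ points $(\xi,\eta)$ of the plane $F^2$. Split the list into $p/2$
groups of $\ell$ numbers, one group for each of the first $p/2$ rows, and
label the $q$ sublists of each group by the elements of $F$. Give these
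rows slopes $\kappa_i\in F$ so that each slope occurs $q/2$ times. The
entry in row $i$ and column $(\xi,\eta)$ is the sum of the sublist of the
$i$th group labelled $\eta-\kappa_i\xi$. The other $p/2$ rows consist of
zeros. Clearly each $G(\pi)$ is the sum of a sublist.

Conversely, a sublist prescribes a label for each of the first $p/2$ rows.
The columns that give this label in row $i$ form a line of slope
$\kappa_i$. Take any $k$ of these rows, and let $j\leqslant q$ be the
number of different slopes among them. Then $k\leqslant jq/2$. Two lines of
different slopes have one common point, so the lines of these rows cover at
least
$$
   jq-j(j-1)/2\geqslant jq/2\geqslant k
$$
points. By Hall's marriage theorem we can choose distinct points on the
$p/2$ lines. Any permutation that extends this choice gives the required
sum.
\end{proof}

\subsection{Many permutations in an equation of small defect}

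Call a sequence $G^1,\dots,G^m$ of integer matrices of order $p$
\emph{balanced} if $\sum_kG^k(\pi_k)=0$ for some permutations
$\pi_1,\dots,\pi_m$. The point of the next proposition is that the bound on
the defect does not depend on $m$.

\begin{prop}
\label{p:passes}
Given integer matrices $G^1,\dots,G^m$ of order $p\geqslant2$, one can
construct in polynomial time an equation of order $2p(m+2)$ and defect at
most $2p-1$ that tests whether the sequence is balanced.
\end{prop}

\begin{proof}
Let all entries of $G^{m+1}$ be $0$, and put
$$
   R=1+\sum_{k,i,j}|g^k_{ij}|,\qquad K=5R,\qquad
   \theta=(2p-1)K,\qquad M=\theta+2R.
$$
The nodes are the elements $v$ of $H=\{0,\dots,m+1\}\times\{1,\dots,p\}$
and their copies $v'$, which form a set $H'$. The first coordinate of a
node is its \emph{layer}. Let $s=(0,1)$ and $t=(m+1,p)$. There are three
kinds of arcs.
\begin{itemize}
\item \emph{Short arcs} go from $(k-1,i)$ to $(k,j)$, with the interval
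$[-M,g^k_{ij}]$, and from $(k-1,i)'$ to $(k,j)'$, with the interval
$[-M,-g^k_{ij}]$. Here $1\leqslant k\leqslant m+1$ and $i,j$ are arbitrary.
\item \emph{Long arcs} have the interval $[-M,K]$. They go from $(m+1,r)$
to $(0,r+1)$ and from $(m+1,r)'$ to $(0,r+1)'$ for $1\leqslant r<p$. One
more long arc, the \emph{bridge}, goes from $t$ to $s'$.
\item \emph{Chords} go from $v'$ to $v$ for all $v\in H$. Their fixed
weight is $-pK$ if $v\in\{s,t\}$, and $-pK-2R$ otherwise.
\end{itemize}
Put $\bb_s=[0,0]$ and $\bb_{t'}=[1-\theta,1-\theta]$. Note that the upper
bounds of any set of short arcs within $H$, or within $H'$, add up to less
than $R$ in absolute value.

\emph{The defect.} Without the $2p-1$ long arcs the graph has no closed
paths. Lower the long arcs of $\uA$ to $-M$. Then every elementary closed
path has weight less than $-M+2R<0$. So the defect is at most $2p-1$.

For a semi-definite $A\in\A$ we have $x_s=\max(0,\,a^*_{st'}+1-\theta)$.
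This equals $0$ for $A=\lA$, all of whose weights are negative. It remains
to prove two claims:
\begin{itemize}
\item[(a)] if the sequence is balanced, then $a^*_{st'}=\theta$ for some
semi-definite $A\in\A$;
\item[(b)] if $a^*_{st'}>\theta-1$ for a semi-definite $A\in\A$, then the
sequence is balanced and $a^*_{st'}\leqslant\theta$.
\end{itemize}

\emph{Proof of {\rm(a)}.} Let $\sum_{k\leqslant m}G^k(\pi_k)=0$, and choose
$\pi_{m+1}$ so that $\pi_{m+1}\circ\dots\circ\pi_1$ is the identity. The
short arcs from $(k-1,i)$ to $(k,\pi_k(i))$ form $p$ disjoint paths that
cover $H$. The $r$th of them goes from $(0,r)$ to $(m+1,r)$. Together with
their copies in $H'$ and all the long arcs, they form an elementary path
$P$ from $s$ to $t'$ through all the nodes.

Let $A$ take the upper bounds on $P$ and the lower bounds elsewhere. For
each node $i$ let $\varphi_i$ be the weight of the part of $P$ from $i$ to
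$t'$. Then $\varphi_s=\theta$ and $\varphi_{t'}=0$. We check
\eqref{eq:pot}. On $P$ it holds with equality. On the other short arcs it
holds because $|\varphi_i-\varphi_j|\leqslant M$.

For $v\in H$, let $\omega(v)$ be the total weight of the short arcs of $P$
between $s$ and $v$. Then $|\omega(v)|<R$ and $\omega(s)=\omega(t)=0$. The
part of $P$ from $v$ to $v'$ contains exactly $p$ long arcs. Its short arcs
contribute $-\omega(v)$ in $H$ and $-\omega(v)$ in $H'$. Hence
$$
   \varphi_{v'}-\varphi_v=-pK+2\omega(v),
$$
which is at least the weight of the chord $(v',v)$. So \eqref{eq:pot}
holds, $A$ is semi-definite, and $a^*_{st'}=\theta$.

\emph{Proof of {\rm(b)}.} Let $P$ be an elementary path from $s$ to $t'$
with $A(P)=a^*_{st'}>\theta-1$. The bridge is the only arc from $H$ to
$H'$, so $P$ uses no chord. It consists of a path $P_1$ from $s$ to $t$ in
$H$, the bridge, and a path $P_2$ from $s'$ to $t'$ in $H'$.

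Because of the chord $(s',s)$, the path $P_1$ and the bridge together have
weight at most $pK$. Because of the chord $(t',t)$, the same is true of the
bridge and $P_2$. Hence $A(P_1)$ and $A(P_2)$ both exceed $(p-1)K-1$. As
the upper bounds are integers,
\begin{equation}
   \uA(P_1)\geqslant(p-1)K,\qquad \uA(P_2)\geqslant(p-1)K.
\label{eq:halves}
\end{equation}

Since $R<K$, it follows that $P_1$ uses all the $p-1$ long arcs inside $H$.
They cut it into $p$ disjoint \emph{passes}, each going from layer $0$ to
layer $m+1$. Number the passes in the order in which $P$ traverses them.
Each layer has $p$ nodes, so every $v\in H$ lies on exactly one pass. Let
$r(v)$ be its number. Then $r$ maps each layer bijectively onto
$\{1,\dots,p\}$. In the same way let $r'(v)$ be the number of the pass of
$P_2$ that contains $v'$.

Suppose that $r'(v)>r(v)$ for some $v$. The parts of $P$ before $v$ and
after $v'$ together contain $(r(v)-1)+(p-r'(v))\leqslant p-2$ long arcs, so
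their total weight is less than $(p-2)K+2R$. Because of the chord $(v',v)$,
the part between $v$ and $v'$ has weight at most $pK+2R$. Thus
$$
   A(P)<(2p-2)K+4R=\theta-R\leqslant\theta-1,
$$
a contradiction. So $r'\leqslant r$. Both maps are bijective on each layer,
and therefore $r'=r$. This means that $P_2$ is the copy of $P_1$.

The short arcs of $P_1$ between the layers $k-1$ and $k$ define a
permutation $\pi_k$. With $\omega=\sum_kG^k(\pi_k)$ we have
$$
   \uA(P_1)=(p-1)K+\omega,\qquad \uA(P_2)=(p-1)K-\omega.
$$
Now \eqref{eq:halves} gives $\omega=0$. So the sequence is balanced, and
$A(P)\leqslant\uA(P)=\theta$.
\end{proof}

\subsection{The order of the exponent}

\begin{prop}
\label{p:reduce}
Let $1\leqslant\tau\leqslant n$. For a 3-CNF formula of size
$N\leqslant\frac1{128}\,n\log(\tau+1)$ one can construct in time $n^{O(1)}$
an equation of order $n$ and defect at most $\tau$ that tests its
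satisfiability.
\end{prop}

\begin{proof}
It suffices to obtain order at most $n$, since isolated nodes can be added.
If $\tau<48$, then $3N+4\leqslant7N\leqslant42n/128<n$, and
proposition~\ref{p:one} applies.

Let $\tau\geqslant48$, and let $p=4^\ell$ be the largest power of $4$ not
exceeding $\tau/12$. Then $\ell\geqslant1$ and
$\tau+1\leqslant48\cdot4^\ell$. So
$\log(\tau+1)\leqslant2\ell+6\leqslant8\ell$, and $N\leqslant n\ell/16$.

Convert the formula to a subset sum problem with at most $2N$ numbers, as
in subsection~\ref{s:known}. After adding zeros, split the numbers into
$m=\lceil4N/(p\ell)\rceil$ lists of length $p\ell/2$. Apply
lemma~\ref{l:pack} to each list, and subtract the target from all entries
of one row of the first matrix. The resulting sequence is balanced iff the
formula is satisfiable. Proposition~\ref{p:passes} now gives an equation of
defect at most $2p-1\leqslant\tau$ and of order
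\[
   2p(m+2)\leqslant8N/\ell+6p\leqslant n/2+\tau/2\leqslant n.\qedhere
\]
\end{proof}

Call an integer function $T(n)$ \emph{regular} if it is computable in time
$n^{O(1)}$, $T(1)=1$, and $T(n)\leqslant T(n+1)\leqslant T(n)+1$ for all
$n$. Examples are $n$, $\lceil\sqrt n\,\rceil$, and $\min(n,\tau)$ for a
fixed $\tau\geqslant1$. We denote the length of the input by $\Lambda$.

\begin{thm}
\label{t:eth}
Let $T$ be regular, and consider the interval Bellman equations over
$\rmax$ with integer data whose defect is at most $T(n)$, where $n$ is the
order. Their hulls can be computed in time $(T(n)+1)^n\Lambda^{O(1)}$.
Under ETH there is a constant $c>0$, independent of $T$, such that no
algorithm solves even the nondegeneracy problem for these equations in time
$$
   (T(n)+1)^{cn}\Lambda^{O(1)}.
$$
\end{thm}

\begin{proof}
The upper bound follows from theorem~\ref{t:upper} and remark~\ref{r:bits},
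since $f(n,\tau)\leqslant(\tau+1)^n$.

Put $\psi(n)=n\log(T(n)+1)$. Then $\psi(1)=1$ and $\psi(n)\geqslant n$. For
$n\geqslant2$ we have $n\leqslant2(n-1)$ and
$T(n)+1\leqslant(T(n-1)+1)^2$, so $\psi(n)\leqslant4\psi(n-1)$.

Given a formula of size $N$, take the least $n$ with
$\psi(n)\geqslant128N$. Then $n\leqslant128N$ and $\psi(n)<512N$. Apply
proposition~\ref{p:reduce} with $\tau=T(n)$. An algorithm with the stated
running time would decide satisfiability in time $2^{512cN}N^{O(1)}$. For
$c=\gamma/512$ this contradicts theorem~\ref{t:IPZ}.
\end{proof}

\begin{cor}
With no restriction on the defect, the hull of an equation with integer
data can be computed in time $n!\,\Lambda^{O(1)}$. Under ETH it cannot be
computed in time $2^{o(n\log n)}\Lambda^{O(1)}$.
\end{cor}

\begin{remark}
In the equations constructed above, $\hh_s$ is $[0,0]$ or $[0,1]$. So the
lower bounds of theorems~\ref{t:one} and~\ref{t:eth} also apply to outer
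estimates whose absolute error is less than $1$. They apply as well to
outer estimates whose width, in each component, exceeds the true width by
at most a finite factor, however this factor depends on the input.
\end{remark}

\begin{remark}
For large $\tau$ the integers in proposition~\ref{p:reduce} have
$O(n\log(\tau+1))$ bits. We do not know whether theorem~\ref{t:eth} holds
for integers of polynomial magnitude. We have also not determined the best
constant in its exponent.
\end{remark}

\begin{remark}
Theorem~5 of \cite{LS} gives a spectral condition for convergence of the
iterative process: the upper bounds of all eigenvalues of $\A$, taken over
the strong interval extension, should be at most the unity $0$ of $\rmax$.
This condition does not exclude our equations. Add to the equation of
proposition~\ref{p:passes} a node $o$ with arcs $[0,0]$ to itself and to
all other nodes. Let $[\underline v,\overline v]$ be an eigenvector with
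eigenvalue $[\underline\lambda,\overline\lambda]$. The row $o$ gives
$\underline\lambda+\underline v_o=\max_j\underline v_j>-\infty$, so
$\underline\lambda\geqslant0$. All lower bounds in the old rows are
negative, so the largest old component of $\underline v$ cannot be finite.
The eigenvector is thus supported on $o$, and $[0,0]$ is the only
eigenvalue. Yet $\uA$ has no closure, because the chord $(s',s)$ lies on a
closed path that repeats a positive cycle of $H$ as often as we please. For
reducible matrices over $\rmax$, the condition should therefore be imposed
on the eigenvalues of $\uA$ instead.
\end{remark}

\section{A comparison: The positive semiring $\rset_+$}

Theorem~\ref{t:LS} has an analog over the semiring $\rset_+$ of nonnegative
real numbers with the usual operations. It is due to W.~Barth and E.~Nuding
\cite{BN}, and \cite{LS} derives both results from one theorem on positive
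semirings. The analogy ends when the closure assumption is dropped, as the
following elementary consequence of the Perron--Frobenius theory shows. We
claim no novelty for it.

In this section all operations are the usual ones. The closure
$A^*=\sum_kA^k=(E-A)^{-1}$ exists iff the spectral radius $\rho(A)$ is less
than $1$. Arcs correspond to positive entries, and $A[J]$ denotes a
principal submatrix.

\begin{prop}
Let $\A$ and $\bb$ be nonnegative, with $\rho(\lA)<1$. Fix a node $i$, and
let $J$ be the set of nodes that lie on paths of $\uA$ from $i$ to nodes
$j$ with $\ub_j>0$. Then the supremum of $(A^*b)_i$ over all $b\in\bb$ and
all $A\in\A$ with $\rho(A)<1$ equals
\begin{itemize}
\item $0$, if $J$ is empty;
\item $\bigl((E-\uA[J])^{-1}\,\ub[J]\bigr)_i$, if $J$ is nonempty and
$\rho(\uA[J])<1$;
\item $+\infty$ otherwise.
\end{itemize}
For rational data it can be computed in polynomial time.
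\end{prop}

\begin{proof}
Only paths inside $J$ contribute to $(A^*b)_i$. This settles the first case
and gives the upper estimate in the second.

For $0\leqslant t\leqslant1$ let $A_t$ equal $(1-t)\lA+t\uA$ on $J\times J$
and $\lA$ elsewhere. The set $J$ is a union of strongly connected
components of $\uA$, so $\rho(A_t)<1$ iff $\rho(A_t[J])<1$. In the second
case the stated value is therefore attained at $A_1$ and $\ub$.

In the third case let $t_0$ be the least $t$ with $\rho(A_t[J])=1$. Then
$t_0>0$, so $A_{t_0}[J]$ has the same graph as $\uA[J]$. One of its
strongly connected components has spectral radius $1$, and this component
lies on a path from $i$ to a node with $\ub_j>0$. Hence
$\sum_k(A_{t_0}^k\ub)_i=+\infty$. By monotone convergence,
$(A_t^*\ub)_i\to+\infty$ as $t$ increases to $t_0$.

Finally, $\rho(\uA[J])<1$ iff $E-\uA[J]$ has a nonnegative inverse, and
this can be tested by Gauss elimination.
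\end{proof}

Over $\rset_+$ the closure grows without bound near the boundary of its
domain, so a bound that is affected by this boundary is simply infinite.
Over $\rmax$ the closure stays finite up to the boundary. The hull then
depends on which boundary point is best, and theorem~\ref{t:eth} measures
the cost of finding it.

\begin{thebibliography}{99}

\bibitem{BCOQ}
Baccelli, F., Cohen, G., Olsder, G.~J., and Quadrat, J.-P.:
\emph{Synchronization and Linearity}, Wiley, Chichester, 1992.

\bibitem{BN}
Barth, W. and Nuding, E.: Optimale L\"osung von
Intervallgleichungssystemen, \emph{Computing} \textbf{12} (1974), 117--125.

\bibitem{Carre}
Carr\'e, B.~A.: An algebra for network routing problems,
\emph{J. Inst. Math. Appl.} \textbf{7} (1971), 273--294.

\bibitem{CCG}
Cechl\'arov\'a, K. and Cuninghame-Green, R.~A.: Interval systems of
max-separable linear equations, \emph{Linear Algebra Appl.} \textbf{340}
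(2002), 215--224.

\bibitem{CLRS}
Cormen, T.~H., Leiserson, C.~E., Rivest, R.~L., and Stein, C.:
\emph{Introduction to Algorithms}, 3rd ed., MIT Press, Cambridge, 2009.

\bibitem{GMO}
Gabow, H.~N., Maheshwari, S.~N., and Osterweil, L.~J.: On two problems in
the generation of program test paths, \emph{IEEE Trans. Software Eng.}
\textbf{SE-2} (1976), 227--231.

\bibitem{HCLL}
Hardouin, L., Cottenceau, B., Lhommeau, M., and Le Corronc, E.: Interval
systems over idempotent semiring, \emph{Linear Algebra Appl.} \textbf{431}
(2009), 855--862.

\bibitem{Hladik}
Hlad\'\i k, M.: The worst case finite optimal value in interval linear
programming, \emph{Croatian Oper. Res. Rev.} \textbf{9} (2018), 245--254.

\bibitem{HHC}
Hor\'a\v cek, J., Hlad\'\i k, M., and \v Cern\'y, M.: Interval linear
algebra and computational complexity, arXiv:1602.00349.

\bibitem{IP}
Impagliazzo, R. and Paturi, R.: On the complexity of $k$-SAT,
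\emph{J. Comput. System Sci.} \textbf{62} (2001), 367--375.

\bibitem{IPZ}
Impagliazzo, R., Paturi, R., and Zane, F.: Which problems have strongly
exponential complexity?, \emph{J. Comput. System Sci.} \textbf{63} (2001),
512--530.

\bibitem{KP}
Kolman, P. and Pangr\'ac, O.: On the complexity of paths avoiding forbidden
pairs, \emph{Discrete Appl. Math.} \textbf{157} (2009), 2871--2876.

\bibitem{KLRK}
Kreinovich, V., Lakeyev, A., Rohn, J., and Kahl, P.: \emph{Computational
Complexity and Feasibility of Data Processing and Interval Computations},
Kluwer, Dordrecht, 1998.

\bibitem{LSDAN}
Litvinov, G.~L. and Sobolevski\u\i, A.~N.: Exact interval solutions to the
discrete Bellman equation and polynomial complexity of problems in interval
idempotent linear algebra, \emph{Doklady Math.} \textbf{62} (2000),
199--201; arXiv:math/0101041.

\bibitem{LS}
Litvinov, G.~L. and Sobolevski\u\i, A.~N.: Idempotent interval analysis and
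optimization problems, \emph{Reliable Computing} \textbf{7} (2001),
353--377; arXiv:math/0101080.

\bibitem{OP}
Oettli, W. and Prager, W.: Compatibility of approximate solution of linear
equations with given error bounds for coefficients and right-hand sides,
\emph{Numer. Math.} \textbf{6} (1964), 405--409.

\bibitem{Socala}
Soca\l a, A.: Tight lower bound for the channel assignment problem,
arXiv:1407.7162.

\bibitem{Traxler}
Traxler, P.: The time complexity of constraint satisfaction, in
\emph{Parameterized and Exact Computation}, Lecture Notes in Computer
Science \textbf{5018}, Springer, 2008, 190--201.

\end{thebibliography}

\end{document}
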